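# Lossless Thermodynamic Cycles with Quantum Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With quantum feedback, any two states of a system and a memory can be interconverted at asymptotically zero net work per copy. We ask when the loss also vanishes at the next order, $\sqrt n$ for $n$ copies. We answer this for independent copies of arbitrary finite-dimensional states under the quantum-feedback-assisted Gibbs-preserving operations of Ji, Gour, and Wilde. A conversion avoids a $\sqrt n$ loss at every fixed error if and only if a single-copy semidefinite program has value zero. Matching the free-energy variances is not enough: the memory cannot gain knowledge of the fluctuation, and the purifying environment cannot lose it. A cycle is lossless in this sense if and only if it conserves a hierarchy of correlators, built from the memory's estimate of the fluctuation, the environment's estimate of that estimate, and so on. No fixed number of levels suffices in all dimensions. We also prove a single-shot duality, exact for errors in purified distance, that exchanges memory and environment while reversing the conversion and the sign of the temperature.

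***Introduction***—Maxwell's demon turns knowledge into work. Ji, Gour, and Wilde [1] determined the limits of this exchange for a demon that feeds a quantum memory back to the system coherently. In their resource theory, the work per copy needed for a conversion tends to the change of a conditional free energy. Every cycle is therefore lossless at order $n$.

The free energy of $n$ copies also fluctuates, by an amount of order $\sqrt n$. A scheme that first extracts work and then forms the target pays for the fluctuations of both states. A direct conversion can sometimes pass the fluctuation of the input on to the output and pay for neither. This is called *resonance* [2–4]. Without a memory, and for a target commuting with its Gibbs state, it occurs exactly when the total variances agree [5]. The same rule holds for classical channels with unique positive dispersions under nonsignaling assistance [6]. With side information, the interconversion laws known to us are of first order [1,7].

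Feedback raises a further question: *does it matter who knows the fluctuation?* In this paper, we show that it does, and we determine exactly how. For independent copies of arbitrary finite-dimensional states, we give a necessary and sufficient condition for resonance under the operations of Ref. [1] (Theorem 3). We then find a complete set of conserved quantities for cycles that are resonant in both directions (Theorem 5). Neither result assumes commutativity, and both involve the environment on the same footing as the memory. This symmetry is already exact in a single shot (Theorem 2).

The closest method we know is that of Yamaguchi and Tajima [8], who reduce asymmetry conversion to a comparison of Gaussian models. We also pass to Gaussian fluctuations. Here, however, two correlated parties impose constraints in opposite directions, and the resulting scheme must obey Kelvin's principle exactly. Complete proofs are in the Supplemental Material (SM).

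***Framework***—All registers are finite dimensional, and Gibbs states are invertible. Following Ref. [1], a *quantum-feedback-assisted Gibbs-preserving operation (QFGO)* is a channel $\mathcal F_{SL\to S'}\circ\mathcal E_{M\to LM'}$ satisfying Kelvin's principle,
$$\mathcal F[\gamma_S\otimes X_L]=\gamma'_{S'}\operatorname{Tr}X_L .\tag{1}$$
Work comes from a battery, which is a part of the system with a trivial Hamiltonian. The cost $\beta W^\varepsilon(\rho\to\rho')$ is the infimum of $\ln(|S_0|/|S_1|)$ over QFGOs taking $|0\rangle\langle0|_{S_0}\otimes\rho_{SM}$ to within trace distance $\varepsilon$ of $|0\rangle\langle0|_{S_1}\otimes\rho'_{S'M'}$. We write $\bar W^\varepsilon$ when the error is instead the purified distance $\sqrt{1-F}$. The Fuchs–van de Graaf inequalities give $\bar W^{\sqrt{2\varepsilon}}\le W^\varepsilon\le\bar W^\varepsilon$.

Let $\psi\in\mathcal H=S\otimes M\otimes E$ purify $\rho_{SM}$. Restricting $M$ and $E$ to the supports of their marginals changes no work cost, so we assume that $\rho_M$ and $\rho_E$ are invertible. Define
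$$K=-\ln\gamma_S-\ln\rho_M+\ln\rho_E,\qquad I=\langle\psi,K\psi\rangle,\qquad w=(K-I)\psi,\qquad V=\|w\|^2. \tag{2}$$
Then $I=D(\rho_{SM}\|\gamma_S\otimes\rho_M)$ is the generalized mutual information of Ref. [1], and $V$ is the associated relative-entropy variance.

The *fluctuation vector* $w$ lies in $\mathfrak h=\psi^\perp$. The fluctuations accessible to the memory and to the environment form two real subspaces of $\mathfrak h$,
$$\mathfrak m=\{X_M\psi\},\qquad \mathfrak e=\{Y_E\psi\},$$
where $X_M$ and $Y_E$ range over Hermitian operators of mean zero. Let $P_M$ and $P_E$ be the projections onto these subspaces that are orthogonal for $\operatorname{Re}\langle\cdot,\cdot\rangle$. Thus $P_Mw$ represents the memory's least-squares estimate of $K-I$, in the spirit of Ref. [9]. Primes denote the same objects for the target state.

Our starting point is a description of QFGOs at the level of purifications, stated formally in Appendix A.

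**Proposition 1** (Informal). *A feedback-control scheme amounts to three successive contractions, applied by the memory, the system, and the environment. Its work cost is given by the norm of a Gibbs-weighted partial transpose of the middle one.*

***Duality between memory and environment***—Let $z=\operatorname{Tr}\gamma_S^{-1}$. Then $\bar\gamma_S=\gamma_S^{-1}/z$ is the Gibbs state at the opposite temperature.

**Theorem 2.** *For all states $(\rho_{SM},\gamma_S)$ and $(\rho'_{S'M'},\gamma'_{S'})$ and every $\varepsilon\in[0,1)$,*
$$\beta\bar W^\varepsilon\big((\rho'_{S'E'},\bar\gamma'_{S'})\to(\rho_{SE},\bar\gamma_S)\big)=\beta\bar W^\varepsilon\big((\rho_{SM},\gamma_S)\to(\rho'_{S'M'},\gamma'_{S'})\big)+\ln\frac z{z'},$$
*where on the left the environment serves as the memory.*

Dualities of this kind are familiar for entropies [10], including Rényi quantities in which $\gamma$ is exchanged with $\gamma^{-1}$ [11]. Theorem 2 concerns the conversions themselves. Taking one state to be trivial shows that formation and extraction, the two tasks solved in Ref. [1], are mirror images.

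***Resonance with quantum feedback***—Convert $n$ copies of $\rho$ into $n'$ copies of $\rho'$, along any sequence with $n\to\infty$ and $n'/n\to r\in(0,\infty)$. Put
$$\Delta_n=n'I'-nI,\qquad x_n^\varepsilon=\frac{\beta W^\varepsilon(\rho^{\otimes n}\to\rho'^{\otimes n'})-\Delta_n}{\sqrt n},\qquad v=\sqrt r\,w' .$$
The conversion is *resonant* if $\limsup_n x_n^\varepsilon\le0$ for every $\varepsilon\in(0,1)$.

Call a complex-linear contraction $t:\mathfrak h\to\mathfrak h'$ *causal* if
$$t\,\mathfrak e\subseteq\mathfrak e',\qquad t^\dagger\mathfrak m'\subseteq\mathfrak m. \tag{3}$$
The first condition says that the environment keeps what it had. The second says that the final memory sees the input only through the initial memory. Define the *mismatch* $d\ge0$ by
$$d^2=\min_{t\ \text{causal}}|\zeta(t)|,\qquad \zeta(t)=V+rV'-2\langle v,tw\rangle. \tag{4}$$
This is a semidefinite program on one copy of each state. Note that
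$$\operatorname{Re}\zeta(t)=\|v-tw\|^2+\big(\|w\|^2-\|tw\|^2\big)\ge0 .\tag{5}$$

**Theorem 3.** *For all states, every ratio $r\in(0,\infty)$, and every $\varepsilon\in(0,1)$,*
$$\limsup_{n}x_n^\varepsilon\le\frac{\pi d}{\varepsilon}.\tag{6}$$
*Conversely, with the right side read as zero when $d=0$,*
$$\lim_{\varepsilon\to0}\liminf_{n}x_n^\varepsilon\ge\frac{d^4}{128\,(V+rV')^{3/2}}.\tag{7}$$
*Hence the conversion is resonant if and only if $V=rV'$ and some causal contraction maps $w$ to $v$.*

Two simple monotones are the variances of the two estimates, $V_M=\|P_Mw\|^2$ and $V_E=\|P_Ew\|^2$.

**Corollary 4.** *Resonance requires*
$$V=rV',\qquad V_M\ge rV_M',\qquad V_E\le rV_E'. \tag{8}$$
*If both states and both Gibbs states are diagonal in product bases of system and memory, the first two conditions are also sufficient. In that case $V_M$ is the variance of $D(p_{S|m}\|\gamma_S)$ over the memory value $m$.*

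***Lossless cycles***—Call the cycle $\rho^{\otimes n}\to\rho'^{\otimes n'}\to\rho^{\otimes n}$ *lossless* if both legs are resonant. Let $\omega$ be a word in the three real-linear maps $P_M$, $P_E$, and multiplication by $i$. Define
$$\mu_\rho(\omega)=\operatorname{Re}\langle w,\omega w\rangle .$$
The empty word gives $V$, and the words $P_M$ and $P_E$ give $V_M$ and $V_E$. Longer words describe estimates of estimates, much like iterated expectations in game theory [12]. The letter $i$ records commutators between these estimates.

**Theorem 5.** *The cycle is lossless if and only if $\mu_\rho(\omega)=r\mu_{\rho'}(\omega)$ for every word $\omega$. Words of length at most $2(\dim\mathfrak h+\dim\mathfrak h')$ suffice, but no length bound independent of the dimensions does. Each $\mu_\rho(\omega)$ is additive under tensor products.*

***Example***—Let $S$ be a qubit with $-\ln\gamma_S=aZ+\text{const}$, where $a\ne0$ and $Z$ is the Pauli operator. Take $r=1$ and consider four states.

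| State | $V$ | $V_M$ | $V_E$ |
|---|---|---|---|
| (A) Bell state of $S$ and $M$ | $a^2$ | $a^2$ | $0$ |
| (B) Uniformly random $Z$ value, recorded in $M$ | $a^2$ | $a^2$ | $a^2$ |
| (C) Equal superposition of the $Z$ eigenstates, no memory | $a^2$ | $0$ | $0$ |
| (D) Maximally mixed state, no memory | $a^2$ | $0$ | $a^2$ |

In each case $\rho_M$ and $\rho_E$ are maximally mixed, so $K=aZ_S+\text{const}$. The four fluctuations thus have the same probability distribution.

Since $\langle w,\xi\rangle$ is real for $\xi\in\mathfrak m\cup\mathfrak e$, the map $t=|w'\rangle\langle w|/a^2$ is causal for A→B, A→C, A→D, B→D, and C→D. These five conversions are resonant. Each of the other seven violates Eq. (8), and so costs an excess work of at least order $\sqrt n$ at small error. In particular, no cycle between two different states in the table is lossless.

***Discussion***—Under quantum feedback, first-order work costs depend only on the conditional free energy. At second order, states are classified up to lossless interconversion by the correlators $\mu_\rho$, which record how the fluctuation is shared between memory and environment.

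Several questions remain. Away from resonance, Eqs. (6) and (7) do not determine the coefficient of $\sqrt n$, and we do not know whether it always diverges as $\varepsilon\to0$. At resonance, we prove an excess of $o(\sqrt n)$ but no explicit rate. Finally, our scheme uses a feedback link of unrestricted size, as Ref. [1] allows.

## Appendices

***Appendix A: Operator form of QFGOs***—A *representation* of an operator $T:\mathcal H\to\mathcal H'$ is a factorization
$$T=BUA=\sum_{k,l}U_{kl}\otimes A_l\otimes B_k,$$
where
$$A=\sum_lA_l\otimes|l\rangle:M\to M'L,\qquad U=\sum_{k,l}U_{kl}\otimes|k\rangle\langle l|:SL\to S'G,\qquad B=\sum_kB_k\otimes\langle k|:EG\to E',$$
and $A$ and $B$ are contractions. The register $L$ is the feedback link, and $G$ is what the system discards. Define
$$\tilde U=\sum_{k,l}\gamma'^{-1/2}U_{kl}\gamma^{1/2}\otimes|l\rangle\langle k| .$$

**Proposition 1.** *For $\varepsilon\in[0,1)$,*
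$$\beta\bar W^\varepsilon(\rho\to\rho')=\inf\big\{\ln\|\tilde U\|^2:\ \|U\|\le1,\ |\langle\psi',T\psi\rangle|^2\ge1-\varepsilon^2\big\},$$
*with the infimum over all operators $T$ and their representations.*

The use of a battery to complete a subpreserving map follows Refs. [1,13].

***Appendix B: Two norms***—Define $\|T\|_{\rm f}=\inf\|U\|$ and $\|T\|_{\rm th}=\inf\|\tilde U\|$, each over all representations of $T$. The *feedback norm* $\|\cdot\|_{\rm f}$ is a Haagerup tensor norm [14]. The *thermal norm* $\|\cdot\|_{\rm th}$ measures work.

**Lemma 6.**

1. *Both quantities are homogeneous and subadditive.*
2. *The feedback norm is submultiplicative, is at most one on tensor products of local contractions, and satisfies $\|T\|\le\|T\|_{\rm f}\le\|T\|_1$.*
3. *For $\phi\in\mathcal H$ and $\phi'\in\mathcal H'$, put $a=(\gamma'\otimes\rho'_{M'})^{-1/2}\phi'$ and $b=(\gamma^{1/2}\otimes\rho_E^{-1/2})\phi$. Then*
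$$\big\||\phi'\rangle\langle\phi|\big\|_{\rm th}^2\le\big\|\operatorname{Tr}_{S'M'}|a\rangle\langle a|\big\|\;\big\|\operatorname{Tr}_{SE}|b\rangle\langle b|\big\| .$$
4. *If $\|T\|_{\rm f}<c_1$, $\|T\|_{\rm th}<c_2$, and $\delta\in(0,1)$, then a single representation has both $\|U\|\le c_1/(1-\delta)$ and $\|\tilde U\|\le c_2/\delta$.*

Part 4 lets us verify the feedback structure and Kelvin's principle using unrelated representations, at an additive cost that does not depend on the dimensions.

***Appendix C: Scheme for resonant conversion***—Write $\Psi=\psi^{\otimes n}$ and $\Psi'=\psi'^{\otimes n'}$, and let
$$\hat K=\frac1{\sqrt n}\sum_{j\le n}(K_j-I),\qquad \hat K'=\frac1{\sqrt n}\sum_{j\le n'}(K'_j-I').$$
The scheme begins by transferring fluctuations without regard to work.

**Lemma 7.** *If $t$ is causal and $\|t\|<1$, there are operators $T_n^0:\mathcal H^{\otimes n}\to\mathcal H'^{\otimes n'}$ with $\|T^0_n\|_{\rm f}\le1$ such that, for every real $u$,*
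$$\langle\Psi',e^{iu\hat K'}T_n^0e^{-iu\hat K}\Psi\rangle\to e^{-u^2\zeta(t)/2}.$$

We then restrict $T_n^0$ to vectors that differ from $\Psi$ and $\Psi'$ on boundedly many copies, and average over $u$. The average removes all transitions that cost much more than $\Delta_n$. Lemma 6 and Proposition 1 turn the result into a QFGO.

# Supplemental Material

## I. Operator form and duality

*Proof of Proposition 1.* Let $\mathcal F^0[X]=\operatorname{Tr}_G[UXU^\dagger]$. The Choi operator of $\mathcal F^0[\gamma\otimes\cdot]$ is $\gamma'^{1/2}\tilde U\tilde U^\dagger\gamma'^{1/2}$. Hence, in the completely positive order,
$$\mathcal F^0[\gamma\otimes\cdot]\le\lambda\gamma'\operatorname{Tr}\quad\Longleftrightarrow\quad\|\tilde U\|^2\le\lambda. \tag{S1}$$
Suppose that the block of an output state in which the battery reads $0$ equals $\mathcal F^0[A\rho A^\dagger]$. This block is purified by $UA\psi$. By Uhlmann's theorem, the root fidelity of the output with $|0\rangle\langle0|\otimes\rho'$ is
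$$\max_{\|B\|\le1}|\langle\psi',BUA\psi\rangle|. \tag{S2}$$

Given a QFGO, enlarge $L$ so that $\mathcal E$ is given by an isometry $A$. Put
$$\mathcal F^0[X]=\langle0|\,\mathcal F\big[|0\rangle\langle0|_{S_0}\otimes X\big]\,|0\rangle_{S_1}.$$
This map is trace nonincreasing, so its Stinespring operator $U$ is a contraction. Equation (1) and $|0\rangle\langle0|\le\mathbb 1$ give Eq. (S1) with $\lambda=|S_0|/|S_1|$. With Eq. (S2), this proves "$\ge$".

Conversely, take a representation with $\|U\|\le1$. Make $A$ an isometry by adding operators $A_l$ whose coefficients $U_{kl}$ are zero. Choose integers $d_0,d_1\ge2$ with $d_0/d_1\ge\|\tilde U\|^2$, and define a channel from $SL$ to $S_1S'$, with $|S_1|=d_1$, by
$$\mathcal F^1[X]=|0\rangle\langle0|\otimes\mathcal F^0[X]+\frac{\mathbb 1-|0\rangle\langle0|}{d_1-1}\otimes\gamma'\,\operatorname{Tr}[(\mathbb 1-U^\dagger U)X].$$
By Eq. (S1) and $1/(d_1-1)\le d_0/d_1$, the map
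$$\mathcal F^\perp=\frac1{d_0-1}\Big(\frac{d_0}{d_1}\,\mathbb 1\otimes\gamma'\operatorname{Tr}-\mathcal F^1[\gamma\otimes\cdot]\Big)$$
is a channel from $L$ to $S_1S'$.

Measure a battery of dimension $d_0$. On outcome $0$ apply $\mathcal F^1$, and otherwise discard $S$ and apply $\mathcal F^\perp$. This operation satisfies Eq. (1), and Eq. (S2) bounds its error. Letting $d_0/d_1$ decrease to $\|\tilde U\|^2$ proves "$\le$". ∎

*Proof of Theorem 2.* The adjoint $T^\dagger=A^\dagger U^\dagger B^\dagger$ is a representation for the reversed conversion, with memory operation $B^\dagger$, link $G$, and discarded register $L$. Its weighted partial transpose is
$$\sum_{k,l}\bar\gamma^{-1/2}U_{kl}^\dagger\bar\gamma'^{1/2}\otimes|k\rangle\langle l|=\sqrt{z/z'}\;\tilde U^\dagger .$$
Taking adjoints is a bijection between representations, and it preserves $\|U\|$ and the modulus of the overlap. Apply Proposition 1. ∎

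## II. The two norms

*Proof of Lemma 6.* (1) Homogeneity is clear. Given representations of $T_1$ and $T_2$ and positive weights with $p_1+p_2=1$, concatenate the families $\sqrt{p_j}A^{(j)}_l$, and likewise the families $\sqrt{p_j}B_k^{(j)}$. Then $U=U_1/p_1\oplus U_2/p_2$ represents $T_1+T_2$. Choose $p_j$ proportional to $\|U_j\|$ or to $\|\tilde U_j\|$.

(2) For a composition, use $A_2A_1$, $U_2U_1$, and $B_2B_1$, with link $L_1L_2$ and discarded register $G_1G_2$. The claim on local contractions and the bound $\|T\|\le\|T\|_{\rm f}$ are immediate.

For unit vectors $\phi$ and $\phi'$, let $A$ prepare $\phi'$ on $S'M'E'$ and set $L=MS'E'$. Let $U$ be the identity with $G=SME'$, and let $B=\langle\phi|\otimes\mathbb 1_{E'}$. This gives $\||\phi'\rangle\langle\phi|\|_{\rm f}\le1$. The singular value decomposition yields $\|T\|_{\rm f}\le\|T\|_1$.

(3) Take $A_{mm'}=\rho_{M'}'^{1/2}|m'\rangle\langle m|$ and $B_{ee'}=|e'\rangle\langle e|\rho_E^{1/2}$. These define contractions $A$ and $B$, and
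$$U_{ee',mm'}=\langle m'e'|\rho_{M'}'^{-1/2}|\phi'\rangle\langle\phi|\rho_E^{-1/2}|me\rangle$$
completes them to a representation. The entries of $\tilde U$ are $a_{s'm'e'}\bar b_{sme}$. Thus $\tilde U$ is the tensor product of $a$, viewed as a matrix from $E'$ to $S'M'$, with $\bar b$, viewed as a matrix from $SE$ to $M$. Their squared norms are the two stated factors.

(4) Take one representation with $\|U_1\|\le c_1$ and another with $\|\tilde U_2\|\le c_2$. Concatenate their outer families as in part 1, with weights $1-\delta$ and $\delta$. With these common families, both $U_1/(1-\delta)\oplus0$ and $0\oplus U_2/\delta$ represent $T$.

Regard these two middle operators as tensors $u_1,u_2$ of the form $\sum U_{kl}\otimes|l\rangle\otimes|k\rangle$. Then $T=(\mathrm{id}\otimes\mathsf A\otimes\mathsf B)u_j$ for $j=1,2$, where $\mathsf A|l\rangle=A_l$ and $\mathsf B|k\rangle=B_k$. Let $\Pi_A$ and $\Pi_B$ project orthogonally onto $(\ker\mathsf A)^\perp$ and $(\ker\mathsf B)^\perp$.

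The map $\mathsf A\otimes\mathsf B$ is injective on the range of $\Pi_A\otimes\Pi_B$. Hence the two tensors $(\mathrm{id}\otimes\Pi_A\otimes\Pi_B)u_j$ coincide, and they still represent $T$. This projection multiplies $U$, and also $\tilde U$, on the left and right by projections. The common tensor therefore satisfies both bounds. ∎

## III. Transfer of fluctuations

### A. Central limit

Equip $\mathfrak k=\mathfrak h\oplus\mathfrak h'$ with the symplectic form $\sigma=\operatorname{Im}\langle\cdot,\cdot\rangle$. On its bosonic Fock space, let $\Omega$ be the vacuum and $\Phi(\xi)=a(\xi)+a^\dagger(\xi)$, so that $[\Phi(\xi),\Phi(\eta)]=2i\sigma(\xi,\eta)$.

Each $\xi\in\mathfrak k$ can be written as $(X\psi,\sqrt rX'\psi')$, with $X$ and $X'$ Hermitian and of mean zero. For any such choice, put
$$F_n(\xi)=\frac1{\sqrt n}\Big(\sum_{j\le n}X_j+\sum_{j\le n'}X'_j\Big),\qquad\Xi=\Psi\otimes\Psi'.$$
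For bounded continuous functions $f_1,\dots,f_k$, the quantum central limit theorem (cf. Ref. [15]) states that
$$\Big\langle\Xi,\prod_jf_j(F_n(\xi_j))\,\Xi\Big\rangle\to\Big\langle\Omega,\prod_jf_j(\Phi(\xi_j))\,\Omega\Big\rangle. \tag{S3}$$

We include the argument. For $f_j(x)=e^{is_jx}$, the left side factorizes over copies. A second-order expansion gives the limit
$$\exp\Big(-\tfrac12\sum_js_j^2\|\xi_j\|^2-\sum_{j<l}s_js_l\langle\xi_j,\xi_l\rangle\Big),$$
which is the right side. For general $f_j$, replace the functions by trigonometric polynomials one at a time, from right to left. In the vector built so far, the spectral measure of the next $F_n(\xi_j)$ converges weakly to its Fock-space counterpart $\nu$, by Lévy's theorem. Trigonometric polynomials $p$ are dense in $L^2(\nu)$, and $|f_j-p|^2$ is bounded and continuous. Each replacement therefore changes the vectors on both sides by an arbitrarily small norm as $n\to\infty$.

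### B. Symplectic facts

Write $\mathfrak l^\circ$ for the symplectic complement of a real subspace $\mathfrak l$, taken in whichever of $\mathfrak h$, $\mathfrak h'$, or $\mathfrak k$ it is defined in. We use three facts.

(a) *Witt's theorem* [16]. An injective real-linear map from a subspace of $\mathfrak k$ into $\mathfrak k$ that preserves $\sigma$ extends to a symplectic automorphism of $\mathfrak k$.

(b) *A symplectic map $g$ that fixes $\mathfrak l$ pointwise is a finite product of transvections $\xi\mapsto\xi+c\,\sigma(\eta,\xi)\eta$ with $\eta\in\mathfrak l^\circ$.*

This follows from the classical argument [16]. We have $\operatorname{ran}(g-1)=\ker(g-1)^\circ\subseteq\mathfrak l^\circ$. If $\sigma(g\xi,\xi)\neq0$ for some $\xi$, a transvection along $g\xi-\xi$ sends $g\xi$ to $\xi$. Composing with it strictly enlarges the fixed space. Otherwise, if $g\ne1$, first compose with a transvection with $c=1$ along any nonzero $\eta\in\operatorname{ran}(g-1)$. This keeps all fixed vectors and changes $\sigma(g\xi,\xi)$ to $\sigma(\eta,g\xi)\sigma(\eta,\xi)$, which is not identically zero. Iterate.

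(c) *Every $\xi\in\mathfrak e^\circ$ equals $X_{SM}\psi$ for a Hermitian $X_{SM}$ of mean zero. Likewise, every vector in $\mathfrak m'^\circ$ has the form $X_{S'E'}\psi'$.*

To see this, view $\psi$ and $\xi$ as matrices from $E$ to $SM$. Then $\xi\in\mathfrak e^\circ$ means that $\psi^\dagger\xi$ is Hermitian. With $\psi^+$ a left inverse of $\psi$, take
$$X=\xi\psi^++(\xi\psi^+)^\dagger-(\psi^+)^\dagger\psi^\dagger\xi\psi^+ .$$

### C. Proof of Lemma 7

Let $g$ be the Halmos unitary dilation of $t$,
$$g=\begin{pmatrix}\sqrt{1-t^\dagger t}&-t^\dagger\\ t&\sqrt{1-tt^\dagger}\end{pmatrix}.$$
Consider the two maps
$$(\xi,\xi')\mapsto(\xi,0)+g^{-1}(0,\xi')\ \text{ on }\mathfrak m^\circ\oplus\mathfrak m',\qquad (\xi,\xi')\mapsto g(\xi,0)+(0,\xi')\ \text{ on }\mathfrak e\oplus\mathfrak e'^\circ .$$
Both are injective because $\|t\|<1$. Both preserve $\sigma$, because Eq. (3) makes the cross terms vanish. By (a), they extend to symplectic maps, which we call $g_1^{-1}$ and $g_3$, respectively.

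Observables of $M$ and $E$ commute, so $\mathfrak e\subseteq\mathfrak m^\circ$ and $\mathfrak m'\subseteq\mathfrak e'^\circ$. It follows that $g_2=g_3^{-1}gg_1^{-1}$ fixes $\mathfrak e\oplus\mathfrak m'$ pointwise. Also, $g_1$ fixes $\mathfrak m^\circ\oplus0$, and $g_3$ fixes $0\oplus\mathfrak e'^\circ$. By (b), the maps $g_1,g_2,g_3$ are products of transvections along vectors in
$$\mathfrak m\oplus\mathfrak h',\qquad\mathfrak e^\circ\oplus\mathfrak m'^\circ,\qquad\mathfrak h\oplus\mathfrak e',$$
respectively.

A transvection along $\eta$ is implemented on Fock space by $e^{ic\Phi(\eta)^2}$ for a suitable real $c$. Let $Q$ be the product of these unitaries corresponding to $g=g_3g_2g_1$. Then $Q\Phi(\xi)Q^\dagger=\Phi(g\xi)$. By irreducibility, $Q$ is the second quantization of the unitary $g$ up to a phase. We absorb this phase, so that $Q\Omega=\Omega$.

Now replace each $\Phi(\eta)$ by $F_n(\eta)$, choosing local observables by (c). This gives unitaries $Q_1,Q_2,Q_3$ acting on the copies of $MS'M'E'$, $SMS'E'$, and $SMEE'$, respectively. Put
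$$A=Q_1|\Psi'\rangle,\qquad U=Q_2,\qquad B=\langle\Psi|Q_3,$$
with $L=MS'E'$ and $G=SME'$. This represents an operator $T_n^0$ with $\|T^0_n\|_{\rm f}\le1$. Since $\hat K=F_n(w,0)$ and $\hat K'=F_n(0,v)$, Eq. (S3) gives
$$\langle\Psi',e^{iu\hat K'}T_n^0e^{-iu\hat K}\Psi\rangle\to\langle\Omega,e^{iu\Phi(0,v)}e^{-iu\Phi(g(w,0))}\Omega\rangle=e^{-u^2\zeta(t)/2}.\qquad∎$$

## IV. Resonance

We prove Eqs. (6) and (7). The last assertion of Theorem 3 then follows from Eq. (5).

*Proof of achievability.* Fix $y>\pi d/\varepsilon$, a minimizer $t$ in Eq. (4), and $q\in(0,1)$. Let $T^0_n$ be given by Lemma 7 for $qt$.

*Truncation.* Let $N$ count the copies not in the state $\psi$, and put $R=\Pi_{\rm sym}q^N$. The symmetric projector is an average of products of local unitaries. The operator
$$q^N=\big(q\mathbb 1+(1-q)|\psi\rangle\langle\psi|\big)^{\otimes n}$$
is a product of single-copy operators of feedback norm at most one. Hence $\|R\|_{\rm f}\le1$.

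Let $R_k=R\,1[N\le k]$. Uniformly in $n$,
$$\|R-R_k\|_1\le\sum_{j>k}q^j(j+1)^{\dim\mathfrak h}.$$
Choose $k$ so that this bound and its primed analogue are at most $1-q$. By Lemma 6, the contraction $T_n^1=R_k'T_n^0R_k$ satisfies $\|T_n^1\|_{\rm f}\le(2-q)^2$.

The vector $\phi_u=e^{-iu\hat K}\Psi$ is symmetric, and
$$\langle\phi_u,N\phi_u\rangle=n\big(1-|\langle\psi,e^{-iuK/\sqrt n}\psi\rangle|^2\big)\le u^2V.$$
Since $(1-q^N)^2\le(1-q)N$, we obtain
$$\|\phi_u-R_k\phi_u\|\le|u|\sqrt{(1-q)V}+1-q. \tag{S4}$$
The same holds on the primed side, with $n'V'/n$ in place of $V$.

*Averaging.* Let $\chi(x)=\sqrt{2/y}\cos(\pi x/y)$ for $|x|\le y/2$, and let $\chi$ vanish elsewhere. Let $p(u)$ be the squared modulus of its unitary Fourier transform. Then $p$ is a probability density with second moment $\pi^2/y^2$, and its characteristic function $\hat p$ vanishes outside $[-y,y]$. Define
$$T_n=\int p(u)\,e^{iu\hat K'}T_n^1e^{-iu\hat K}\,du .$$
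By Eq. (2), both exponentials are products of local unitaries. Thus $\|T_n\|_{\rm f}\le(2-q)^2$.

Let $J=\int p(u)e^{-u^2\zeta(t)/2}du$. Lemma 7, Eq. (S4), and dominated convergence give
$$\lim_{q\to1}\limsup_n|\langle\Psi',T_n\Psi\rangle-J|=0. \tag{S5}$$
Since $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$,
$$|J|\ge1-\frac{\pi^2d^2}{2y^2}>\sqrt{1-\varepsilon^2}. \tag{S6}$$

*Thermal norm.* Let $\Pi=\Pi_S\otimes\Pi_M\otimes\Pi_E$ range over products of eigenprojections of $\gamma^{\otimes n}$, $\rho_M^{\otimes n}$, and $\rho_E^{\otimes n}$, with eigenvalues $\lambda_S,\lambda_M,\lambda_E$. On the range of $\Pi$, the operator $\sum_jK_j$ equals $\kappa=\ln[\lambda_E/(\lambda_S\lambda_M)]$. Therefore
$$T_n=\sum_{\Pi,\Pi'}\hat p\Big(\frac{\kappa'-\kappa-\Delta_n}{\sqrt n}\Big)\,\Pi'T_n^1\Pi .$$
Only terms with $\kappa'-\kappa\le\Delta_n+y\sqrt n$ contribute.

Extend $\psi$ and $\psi'$ to orthonormal bases and expand $T_n^1$ in the product bases. Only terms $|\phi'\rangle\langle\phi|$ in which each vector has at most $k$ factors different from $\psi$ or $\psi'$ occur, and their coefficients have modulus at most one. With $c=\max\{\|\rho_M^{-1}\|,\|\rho_{E'}'^{-1}\|\}$, the marginals of these vectors obey
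$$\phi_M\le c^k\rho_M^{\otimes n},\qquad\phi'_{E'}\le c^k\rho_{E'}'^{\otimes n'}.$$
Lemma 6(3) now gives
$$\big\|\Pi'|\phi'\rangle\langle\phi|\Pi\big\|_{\rm th}^2\le\frac{c^k\lambda'_E}{\lambda'_S\lambda'_M}\cdot\frac{c^k\lambda_S\lambda_M}{\lambda_E}=c^{2k}e^{\kappa'-\kappa}.$$
For fixed $k$, the number of choices of $\Pi,\Pi',\phi,\phi'$ is polynomial in $n$. Subadditivity yields
$$\ln\|T_n\|_{\rm th}^2\le\Delta_n+y\sqrt n+O(\ln n).$$

*Conclusion.* Apply Lemma 6(4) with $c_1=(2-q)^3$ and $\delta=1-q$. The operator $q(2-q)^{-3}T_n$ then has a representation with
$$\|U\|\le1,\qquad\ln\|\tilde U\|^2\le\Delta_n+y\sqrt n+O(\ln n).$$
Fix $q$ close enough to one. By Eqs. (S5) and (S6), the overlap of this operator exceeds $\sqrt{1-\varepsilon^2}$ in modulus for all large $n$. Proposition 1 and $W^\varepsilon\le\bar W^\varepsilon$ give $\limsup_nx_n^\varepsilon\le y$. ∎

*Proof of optimality.* The limit in Eq. (7) exists by monotonicity in $\varepsilon$. Let $y$ be any real number exceeding it. Along a subsequence, Proposition 1 provides representations $T=BUA$ with
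$$\|U\|\le1,\qquad\|\tilde U\|^2\le e^{\Delta_n+y\sqrt n},\qquad\langle\Psi',T\Psi\rangle\to1. \tag{S7}$$
Since all three factors are contractions, the last condition implies
$$T\Psi-\Psi'\to0,\quad T^\dagger\Psi'-\Psi\to0,\quad UA\Psi-B^\dagger\Psi'\to0,\quad A\Psi-U^\dagger B^\dagger\Psi'\to0. \tag{S8}$$

*Correcting the marginals.* In this step and the next, $\rho_M$, $\rho_E$, and their primed versions denote the tensor powers.

The $M'$ marginal of $A\Psi$ is $\sum_lA_l\rho_MA_l^\dagger$, while that of $U^\dagger B^\dagger\Psi'$ is at most $\rho'_{M'}$. By Eq. (S8),
$$\sum_lA_l\rho_MA_l^\dagger\le\rho'_{M'}+\Theta,\qquad\Theta\ge0,\qquad\operatorname{Tr}\Theta\to0.$$
Following Ref. [17], use the contraction $C=\rho_{M'}'^{1/2}(\rho'_{M'}+\Theta)^{-1/2}$. Operator monotonicity of the square root gives
$$\operatorname{Tr}\rho'_{M'}(1-\operatorname{Re}C)\le\operatorname{Tr}(\rho'_{M'}+\Theta)(1-\operatorname{Re}C)\le\operatorname{Tr}\Theta .$$
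Hence $C^\dagger\Psi'-\Psi'\to0$.

Replace $A_l$ by $CA_l$, and correct $B_k^\dagger$ in the same way using the $E$ marginals of $B^\dagger\Psi'$ and $UA\Psi$. Equations (S7) and (S8) remain valid, and now
$$\sum_lA_l\rho_MA_l^\dagger\le\rho'_{M'},\qquad\sum_kB_k^\dagger\rho'_{E'}B_k\le\rho_E. \tag{S9}$$

*An operator second law.* By Eq. (S9), the operators
$$\tilde A=\sum_l\rho_{M'}'^{-1/2}A_l\rho_M^{1/2}\otimes\langle l|,\qquad\tilde B=\sum_k\rho_{E'}'^{1/2}B_k\rho_E^{-1/2}\otimes|k\rangle$$
are contractions. Equation (2) gives
$$e^{\sqrt n\hat K'/2}\,T\,e^{-\sqrt n\hat K/2}=e^{-\Delta_n/2}\tilde A\tilde U\tilde B,$$
which has norm at most $e^{y\sqrt n/2}$. Define
$$h_n(z)=\langle\Psi',e^{z\hat K'}Te^{-z\hat K}\Psi\rangle.$$
On the imaginary axis $|h_n|\le1$. The three-lines theorem therefore gives $|h_n(z)|\le e^{y\operatorname{Re}z}$ for $0\le\operatorname{Re}z\le\sqrt n/2$.

*Extracting a causal contraction.* Define an isometry $\iota:\mathfrak h\to\mathcal H^{\otimes n}$ by
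$$\iota\xi=\frac1{\sqrt n}\sum_j\psi^{\otimes(j-1)}\otimes\xi\otimes\psi^{\otimes(n-j)},$$
and define $\iota'$ likewise. Along a further subsequence, $\iota'^\dagger T\iota$ converges to a contraction $t$.

Let $Y$ be a Hermitian operator on $E$ of mean zero. Put $\hat Y=n^{-1/2}\sum_jY_j$ and $\hat Y_b=\hat Y\,1[|\hat Y|\le b]$. The fourth moments of $\hat Y$ are bounded, so $\|\iota Y\psi-\hat Y_b\Psi\|=O(1/b)$ uniformly in $n$. By Eq. (S8), for fixed $b$,
$$T\hat Y_b\Psi=B\hat Y_bUA\Psi=O\Psi'+o(1),\qquad O=B\hat Y_bB^\dagger .$$
The operator $O$ is Hermitian and acts only on the copies of $E'$. Let $O_j$ be its partial expectation over all copies except the $j$th. Then
$$\iota'^\dagger O\Psi'=\frac1{\sqrt{n'}}\sum_j\big(O_j-\langle\Psi',O\Psi'\rangle\big)\psi'\in\mathfrak e'.$$
Letting $n\to\infty$ and then $b\to\infty$ gives $tY\psi\in\mathfrak e'$.

For an observable $X$ of $M'$, Eq. (S8) similarly gives $T^\dagger\hat X_b\Psi'=A^\dagger\hat X_bA\Psi+o(1)$. The same argument yields $t^\dagger\mathfrak m'\subseteq\mathfrak m$. Thus $t$ is causal.

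*Conclusion.* Put $\Sigma^2=V+rV'$ and $\zeta=\zeta(t)$. The Cauchy–Schwarz inequality and convergence of moment generating functions give
$$|h_n(z)|\le e^{\Sigma^2(\operatorname{Re}z)^2}+o(1),$$
locally uniformly. By Montel's theorem, a subsequence converges to an entire function $h$. Equation (S8) and the boundedness of fourth moments give
$$h(0)=1,\qquad h'(0)=0,\qquad h''(0)=\zeta .$$
Moreover, $|h(z)|\le e^{y\operatorname{Re}z}$ whenever $\operatorname{Re}z\ge0$. Taking small real $z$ shows that $y\ge0$, which settles the case $d=0$.

If $d>0$, then $0<|\zeta|\le2\Sigma^2$. Put $s=|\zeta|/(16\Sigma^3)$, so that $\Sigma s\le1/8$. Choose $z$ with $\operatorname{Re}z\ge0$ and $\zeta z^2=|\zeta|s^2$.

Cauchy's estimate at radius $1/\Sigma$ bounds the $j$th Taylor coefficient of $h$ by $e\Sigma^j$. The terms of order at least three therefore sum to at most $4\Sigma^3s^3=|\zeta|s^2/4$ in modulus. Hence
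$$e^{ys}\ge|h(z)|\ge1+|\zeta|s^2/4 .$$
Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain $y\ge|\zeta|s/8\ge d^4/(128\Sigma^3)$. ∎

## V. Monotones and conserved quantities

We repeatedly use the fact that a contraction $t$ with $\|t\xi\|=\|\xi\|$ satisfies $t^\dagger t\xi=\xi$.

*Proof of Corollary 4.* Write $w_M=P_Mw$, and similarly $w_E$, $v_M$, and $v_E$. At resonance, $tw=v$ and $t^\dagger v=w$. Equation (3) gives
$$\|v_M\|^2=\operatorname{Re}\langle t^\dagger v_M,w_M\rangle\le\|v_M\|\|w_M\|,\qquad\|w_E\|^2=\operatorname{Re}\langle tw_E,v_E\rangle\le\|w_E\|\|v_E\|.$$
This proves Eq. (8).

For a diagonal state, take $\psi=\sum\sqrt{p_{sm}}\,|s\rangle|m\rangle|sm\rangle$. Let $\mathfrak d\subseteq\mathfrak e$ consist of the vectors $f(s,m)\psi$ with $f$ real and of mean zero, so that $w\in\mathfrak d$. The orthogonal projection onto $\mathfrak d+i\mathfrak d$ replaces an observable of $M$ or $E$ by its diagonal part. It maps $\mathfrak e$ onto $\mathfrak d$ and $\mathfrak m$ onto $\mathfrak m\cap\mathfrak d$. Thus $w_M$ is given by conditional expectation on $m$, which yields the stated form of $V_M$.

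Assume the first two conditions in Eq. (8). Put $\lambda=\|v_M\|^2/\|w_M\|^2\le1$, with $\lambda=0$ if $w_M=0$. Define
$$t^\dagger v=w,\qquad t^\dagger v_M=\lambda w_M,$$
and let $t^\dagger$ vanish on the complex orthogonal complement of $\{v,v_M\}$. The Gram matrix of $(v,v_M)$ exceeds that of $(w,\lambda w_M)$ by $\operatorname{diag}(0,(1-\lambda)\|v_M\|^2)$. So $t$ is a well-defined contraction with $tw=v$.

All four vectors lie in $\mathfrak d$ or $\mathfrak d'$, so $t\mathfrak e\subseteq\mathfrak d'\subseteq\mathfrak e'$. Every vector in $\mathfrak m'$ is orthogonal to $v-v_M$ and has real inner product with $v_M$. Hence $t^\dagger\mathfrak m'\subseteq\mathbb Rw_M\subseteq\mathfrak m$, and Theorem 3 applies. ∎

*Proof of Theorem 5.* *Sufficiency.* The real transpose of a word is again a word, up to sign. Equality of the correlators therefore makes $\omega w\mapsto\omega v$ a well-defined real isometry between the real spans of these vectors. Both spans are invariant under $P_M$, $P_E$, and $i$, and so are their orthogonal complements.

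Extending by zero gives a complex-linear partial isometry $t$ that intertwines $P_M$ and $P_E$ with their primed versions. Both $t$ and $t^\dagger$ are causal, $tw=v$, and $t^\dagger v=w$. By Theorem 3, both legs are resonant.

*Necessity.* Theorem 3 gives causal contractions $t$ and $t'$ with $tw=v$ and $t'v=w$. Let $\mathfrak f\ni w$ be the fixed space of $t't$, and let $\mathfrak f'\ni v$ be that of $tt'$.

By the mean ergodic theorem, the Cesàro averages of the powers of $t't$, and also those of its adjoint, converge to the orthogonal projection onto $\mathfrak f$. This projection thus preserves $\mathfrak e$ and $\mathfrak m$, so it commutes with $P_E$ and $P_M$. The same holds for $\mathfrak f'$.

The restrictions of $t$ and $t'$ are mutually inverse contractions between $\mathfrak f$ and $\mathfrak f'$, and hence are unitary. In particular, $t^\dagger=t'$ on $\mathfrak f'$ and $t'^\dagger=t$ on $\mathfrak f$. Equation (3) for $t$ and $t'$ now gives
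$$t(\mathfrak f\cap\mathfrak e)=\mathfrak f'\cap\mathfrak e',\qquad t(\mathfrak f\cap\mathfrak m)=\mathfrak f'\cap\mathfrak m'.$$
So $t|_{\mathfrak f}$ intertwines all three letters, and all correlators agree.

*Length bound.* The real spans of the vectors $(\omega w,\omega v)$ with $|\omega|\le\ell$ grow strictly with $\ell$ until they stabilize. They lie in a space of real dimension $2(\dim\mathfrak h+\dim\mathfrak h')$. The difference $\mu_\rho(\omega)-r\mu_{\rho'}(\omega)$ is a fixed linear functional of $(\omega w,\omega v)$, which gives the bound.

*Additivity.* A product state has $w=w_1\otimes\psi_2+\psi_1\otimes w_2$. Taking partial expectations shows that $P_M(\xi\otimes\psi_2)=(P_M\xi)\otimes\psi_2$ for $\xi\in\mathfrak h_1$. The same holds for $P_E$ and for the second factor. Every word therefore acts separately on the orthogonal subspaces $\mathfrak h_1\otimes\psi_2$ and $\psi_1\otimes\mathfrak h_2$.

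*No dimension-independent bound.* For $c\in(0,1)$ and $a>0$, take
$$\psi=\sum_{x,y=\pm1}\sqrt{\tfrac{1+cxy}4}\;|x,y\rangle_S|x\rangle_M|y\rangle_E,\qquad-\ln\gamma_S=ax+\text{const}.$$
Both $\rho_M$ and $\rho_E$ are maximally mixed, so $w=aZ_M\psi$. Direct calculation gives
$$P_EZ_M\psi=cZ_E\psi,\qquad P_MZ_E\psi=cZ_M\psi,$$
and both projections annihilate $iZ_M\psi$ and $iZ_E\psi$. Thus $\mu(\omega)/a^2$ is a polynomial in $c$ of degree at most $|\omega|+1$ that depends only on $\omega$. In particular, $\mu((P_MP_E)^j)=a^2c^{2j}$.

Given $\ell$, choose a nonzero signed measure on $\ell+3$ points of $(0,1)$ that annihilates all polynomials of degree at most $\ell+1$. Build $\rho$ from its positive part and $\rho'$ from its negative part, using one tensor factor with parameters $(a,c)$ for each atom of mass $a^2$ at $c$.

By additivity, the two states agree on all words of length at most $\ell$. They differ on some word $(P_MP_E)^j$, because the even moments determine a finite measure on $(0,1)$. The cycle between them at $r=1$ is therefore not lossless. ∎
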